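# On Correcting for Clustering Errors with a Single Training Run

Claude

*Autonomous unpublished manuscript*

## Abstract

When an imperfect clustering algorithm separates validation data from training data, missed records leak into training and bias the estimate of the out-of-cluster (OOC) loss. The existing bootstrap correction refits the predictor thousands of times. We show that one training run suffices, for every learning algorithm, when there are $k$ independent validation clusters and links are missed independently at a known rate $p$. The method leaks further records on purpose and gives the validation losses signed weights. We then show that further runs add little. For every distribution of cluster sizes, unlimited retraining and full knowledge of the learner improve the minimax error by at most a factor $O(p^{-1}\log k)$. We determine that error up to universal constants for bounded clusters, with its exact exponent for exponential tails, and with its exact leading constant for power laws. In the last case, leakage can be undone precisely for clusters of up to about $\frac{1-p}{4p}\ln k$ records.

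## 1 Introduction

A reported validation score is often the output of two algorithms. One groups related records so that no group straddles the split, and the other learns a predictor. Mistakes by the first can be exploited by the second, and nothing in the score reveals that this has happened.

Consider the medical example of Barnes and Dubrawski [1, 2]. A classifier is meant for new patients, so all records of the validation patients should be kept out of training. A record linkage algorithm finds most of them. Those it misses allow the classifier to recognize a validation patient, an effect called *dependency leakage*. If patients have five other records and the linker misses one in ten, then 41% of the validation patients are affected. A benchmark whose near-duplicates are imperfectly filtered from a training corpus has the same problem.

The Binomial Block Bootstrap (B3) of [1] adds leakage at several levels, retrains many times at each, and extrapolates to zero leakage. The follow-up [2] accelerates the final linear solve, but its real-data experiments still use between $2\cdot10^4$ and $2\cdot10^6$ fits per estimate. Neither paper determines how accurately the OOC loss can be recovered, or how much retraining this requires.

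We answer both questions when there are many independent validation clusters, as in the patient example. The starting point is that a learner cannot tell an accidental leak from a deliberate one. If deliberate leaks carry negative weight, the two cancel conditionally on the training set. No stability or other property of the learner is needed.

Section 2 states the problem. Section 3 analyzes a simple one-run estimator and bounds what any amount of retraining could add. Section 4 gives finite-sample confidence intervals and a test for optimistic scores. Section 5 treats clusters of unbounded size by extrapolating along a complex curve, and Section 6 evaluates the bounds numerically. Writing $m$ for the number of other records in a cluster, the results are as follows.

| Cluster sizes | Minimax error, with one run or with unlimited runs |
|---|---|
| $m\le M$ | $\asymp\min\big\{1,\ (\frac{1+3p}{1-p})^{M/2}k^{-1/2}\big\}$ |
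| exponential tail | an explicit power of $k$, up to a factor $\ln k$ |
| power law | $\sim\frac12\,\mathbb P\big(m>\frac{1-p}{4p}\ln k\big)$ |

## 2 Problem Statement

Let $\mathcal T$ be a fixed multiset of training records. There are $k\ge2$ validation clusters, drawn independently from an unknown law $P$. A cluster consists of a *scored record* $v$, which is never trained on, and a list $x=(x_1,\dots,x_m)$ of *siblings*, with $m\ge0$. The records and the size may depend on each other arbitrarily. Records lie in a standard Borel space, and $\nu=(\nu_m)$ denotes the law of $m$.

The clustering algorithm misses each sibling independently with known probability $p\in(0,1)$. Missed siblings join $\mathcal T$ to form the pool $\hat{\mathcal T}$. This is the direction of leakage studied in [2]. We observe $\hat{\mathcal T}$ and, for each cluster $j$, the record $v_j$ and the multiset of its $n_j$ linked siblings.

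A *learner* maps a multiset of records and an independent seed to a predictor $f$. For a loss $\ell\in[0,1]$, the OOC loss of $f$ is
$$e_0=\mathbb E_{v\sim P}\,\ell(f,v),$$
where $v$ comes from a fresh cluster. A *procedure* delivers a predictor $f$, trained on $\hat{\mathcal T}$ together with any of the linked siblings, and an estimate $\hat e$ of its OOC loss. As in ordinary hold-out validation, the target is the loss of the model actually fitted.

A *one-run* procedure trains once and sees only the counts $n_j$ and the losses $\ell_j=\ell(f,v_j)$. An *unrestricted* procedure reads every observed record and is given the learner as a function, so it can retrain without limit on any data. For a class $\mathcal N$ of size laws, let
$$R_k^1(\mathcal N)\ \ge\ R_k^\infty(\mathcal N)$$
be the minimax values of $\mathbb E|\hat e-e_0|$ for these two kinds of procedure. The maximum is over all learners, losses, sets $\mathcal T$ and laws $P$ with $\nu\in\mathcal N$. Our lower bounds also hold if the target is the OOC loss of the predictor trained on $\mathcal T$ alone.

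Throughout,
$$\rho=\frac p{1-p},\qquad \mu=\frac{1+p}{1-p},\qquad \lambda=\frac{1+3p}{1-p},\qquad K_{mn}=\binom mn(1-p)^np^{m-n}.$$

## 3 Theoretical Properties

We begin with the simplest estimator. Add each linked sibling to the pool independently with probability $p/(1+p)$, and let $b_j$ be the number added from cluster $j$. Train once and report
$$\hat e=\frac12+\frac1k\sum_{j=1}^kW_j\Big(\ell_j-\frac12\Big),\qquad W_j=(-1)^{b_j}\mu^{n_j}.\tag{1}$$

Each sibling contributes one factor to $W_j$.

| Sibling | Trained on | Probability | Factor | Product |
|---|---|---|---|---|
| missed | yes | $p$ | $1$ | $p$ |
| linked and added | yes | $p/\mu$ | $-\mu$ | $-p$ |
| linked and withheld | no | $1/\mu$ | $\mu$ | $1$ |

The first two rows produce the same training set and cancel. On average, only clusters with no sibling in training contribute, although we never learn which clusters these are.

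**Theorem 3.1.** *For every learner, the estimator (1) satisfies*
$$\mathbb E(\hat e-e_0)^2\le\frac{\mathbb E\lambda^m+\mathbb E\mu^m-1}{4k}.$$

*Proof.* See Appendix A.2. ∎

**Remark.** The miss probability may vary between pairs of records, provided it is at most $p$ and is known for the linked pairs. Using each pair's own value in its coin and factor preserves the cancellation and the bound. This is a form of the importance weighting suggested in [2].

One might expect the factor $\lambda^m$ to be Monte Carlo noise that further runs would average away. In the worst case it cannot be removed.

**Theorem 3.2.** *Let $\mathcal N_M$ consist of all size laws on $\{0,\dots,M\}$. Then*
$$\tfrac1{20}\min\Big\{1,\sqrt{\lambda^M/k}\Big\}\le R_k^\infty(\mathcal N_M)\le R_k^1(\mathcal N_M)\le\min\Big\{1,\sqrt{\lambda^M/k}\Big\}.$$
*For fixed $M$ and $k\to\infty$, every unrestricted procedure has worst-case mean squared error at least $(1-o(1))\lambda^M/(4k)$.*

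*Proof.* See Appendix A.4. ∎

The constants in the two mean squared error bounds have ratio $1+(\mu^M-1)/\lambda^M$. This is at most $3/2$ and tends to $1$ as $M$ grows.

**Remark.** Monotonicity and convexity, the properties studied in [2], do not change the base $\lambda$. Suppose each validation loss is a convex decreasing function of the number of its siblings in training. The first lower bound still holds after division by $(M+4)^2$ (Appendix A.4).

A comparison between one run and unlimited runs holds for every size law.

**Theorem 3.3.** *For every size law $\nu$,*
$$R_k^1(\nu)\le10\big(\lceil p^{-1}\ln k\rceil+1\big)\,R_k^\infty(\nu).$$

*Proof.* See Appendix A.5. ∎

In this theorem both procedures may depend on $\nu$. Section 5 gives explicit procedures for two families of unbounded laws.

## 4 Hypothesis Testing

The cancellation is exact, so it also yields inference at finite $k$.

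**Theorem 4.1.** *Suppose $m\le M$, and use the weights in (1). For every learner and every $u>0$, with probability at least $1-2e^{-u}$,*
$$\Big|\sum_{j=1}^kW_j(\ell_j-e_0)\Big|\le t:=2\sqrt{k\lambda^Mu}+\mu^Mu.$$

*Proof.* See Appendix A.2. ∎

Solving for $e_0$ gives a confidence interval with center $\sum_jW_j\ell_j/\sum_jW_j$ and half-width $t/|\sum_jW_j|$, where $\mathbb EW_j=1$. To test whether a reported score is optimistic, reject when the whole interval lies above it. A false rejection has probability at most $2e^{-u}$, even if the score was computed from the same data.

## 5 Estimators for Large Clusters

When cluster sizes are unbounded, $\mathbb E\lambda^m$ may be infinite and we must trade bias for variance. A *design* is a sequence of real polynomials $w_n(\zeta)=\sum_{b=0}^nw_{n,b}\zeta^b$. We write $\|\cdot\|$ for the sum of the absolute values of a polynomial's coefficients.

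> **Algorithm 1: Signed leakage with design $w$**
>
> 1. For each cluster $j$, draw $b_j$ with $\mathbb P(b_j=b)=|w_{n_j,b}|/\|w_{n_j}\|$. Set $W_j=\|w_{n_j}\|\operatorname{sign}(w_{n_j,b_j})$. If $w_{n_j}=0$, set $b_j=W_j=0$.
> 2. Add a uniformly random set of $b_j$ linked siblings of cluster $j$ to the pool.
> 3. Train once and return $\hat e=\frac12+\frac1k\sum_jW_j(\ell_j-\frac12)$.

The estimator (1) corresponds to $w_n(\zeta)=\big(\frac{1-p\zeta}{1-p}\big)^n$. In general, the bias is governed by
$$B_m(\zeta)=\sum_{s=0}^mB_{m,s}\zeta^s=\sum_{n=0}^mK_{mn}\,\zeta^{m-n}w_n(\zeta).$$
Here $B_{m,s}$ is the net weight placed on having $s$ of the $m$ siblings in training. Ideally $B_m=1$.

**Lemma 5.1.** *For every learner and every design,*
$$\mathbb E|\hat e-e_0|\le\tfrac12\,\mathbb E\|B_m-1\|+\sqrt{\mathbb E\|w_n\|^2/k}.$$

*Proof.* See Appendix A.1. ∎

### 5.1 Extrapolation along a complex curve

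For complex numbers $\alpha,\beta$, the choice
$$w_n(\zeta)=\Big(\frac{\alpha+(\beta-p)\zeta}{1-p}\Big)^n\quad\text{gives}\quad B_m(\zeta)=(\alpha+\beta\zeta)^m.\tag{2}$$
We want to reach $(\alpha,\beta)=(1,0)$ from points where $|\alpha|+|\beta-p|$ is small, while keeping $|\alpha|+|\beta|$ under control. One quadratic curve does both.

**Lemma 5.2.** *Let $a\ge1$ and $r=\sqrt{(1-p)(a-p)}$. Define*
$$\kappa=\frac p{p(1+a)^2+(a-1)(a-p)},\qquad\beta(z)=\kappa(z+1)(z+a^2),\qquad\alpha(z)=\beta(z)-z.$$
*Then $(\alpha(-1),\beta(-1))=(1,0)$, and*
$$|\alpha|+|\beta|=a\ \text{ on }|z|=a,\qquad|\alpha|+|\beta-p|=r\ \text{ on }|z-p|=r.$$

*Proof.* See Appendix A.6. ∎

Let $w^z,B^z$ denote (2) at the point $(\alpha(z),\beta(z))$. For a complex measure $\xi$ on the inner circle $|z-p|=r$, with total variation $\|\xi\|$, take as design the coefficientwise real part of $\int w^z\,d\xi(z)$. Then $\|w_n\|\le\|\xi\|(r/(1-p))^n$. Since $p+r^2/(1-p)=a$, Lemma 5.1 gives
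$$\mathbb E|\hat e-e_0|\le\frac12\,\mathbb E\Big\|\int B_m^z\,d\xi(z)-1\Big\|+\|\xi\|\sqrt{\frac{\mathbb Ea^m}k}.\tag{3}$$
It remains to extrapolate an analytic function of one variable from the inner circle to $z=-1$.

### 5.2 Exponential tails

Fix $a,A>1$ and let $\mathcal N_{a,A}=\{\nu:\mathbb Ea^m\le A\}$. If $a\ge\lambda$, Theorems 3.1 and 3.2 show that the minimax error has order $k^{-1/2}$.

If $a<\lambda$, the point $-1$ lies between the two circles of Lemma 5.2. Let $z_0$ be the smaller root of $z^2-\big(1+a+a(a-1)/p\big)z+a^2$, and put
$$\phi(z)=\frac{a(z-z_0)}{a^2-z_0z},\qquad r_0=\phi(p+r),\qquad r_1=|\phi(-1)|,\qquad\omega=\frac{\ln r_1}{\ln r_0}\in(0,1).$$
The number $\omega$ is the harmonic measure of the inner circle seen from $-1$.

**Theorem 5.3.** *If $1<a<\lambda$, there is a constant $C=C(p,a,A)$ such that*
$$\frac{k^{-\omega/2}}{C\ln k}\le R_k^\infty(\mathcal N_{a,A})\le R_k^1(\mathcal N_{a,A})\le Ck^{-\omega/2}.$$

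*Proof.* See Appendix A.7. ∎

### 5.3 Power laws

For heavy tails, retraining does not improve even the leading constant.

**Theorem 5.4.** *Suppose $\nu_m>0$ for all $m$ and $\nu_m\sim c\,m^{-1-\gamma}$, with $c,\gamma>0$. As $k\to\infty$,*
$$R_k^1(\nu)\sim R_k^\infty(\nu)\sim\frac12\,\mathbb P\Big(m>\frac{1-p}{4p}\ln k\Big).$$
*Any factor greater than $1$ times this error is attained by a design that does not depend on $\nu$. That design is consistent for every size law.*

*Proof.* See Appendix A.8. ∎

The right side is the worst-case error of evaluating every cluster below the threshold perfectly and guessing $1/2$ for the rest.

### 5.4 Connection to B3 and Bernstein polynomials

Take $\beta\in[p,1]$ and $\alpha=1-\beta$ in (2). This design simply raises the leakage rate to $\beta$, and the coefficients of $B_m$ are the Bernstein basis polynomials at $\beta$. They form the per-cluster analogue of a row of the B3 matrix. The estimator (1) is the point $\beta=0$ on the same line.

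Our lower bounds explain the choice of the curve in Lemma 5.2. Theorems 3.2, 5.3 and 5.4 use a learner whose loss depends on the parity of a count. It responds only to $B_m(-1)=(-z)^m$, where $z=\beta-\alpha$. In general,
$$|z|\le|\alpha|+|\beta|,\qquad|z-p|\le|\alpha|+|\beta-p|.$$
The curve turns each inequality into an equality on its circle, so handling all learners costs no more than handling this one.

## 6 Numerical Illustration

We report no experiments. The table evaluates our formulas at $k=10^4$ and $p=0.1$, the error rate used in [2]. The uncorrected bias is that of a learner with loss $0$ on a cluster it has seen and $1$ otherwise.

| $M$ | Uncorrected bias | One-run RMSE, upper bound | Unlimited runs, asymptotic lower bound |
|---|---|---|---|
| 2 | 0.19 | 0.0081 | 0.0072 |
| 5 | 0.41 | 0.0142 | 0.0125 |
| 10 | 0.65 | 0.0340 | 0.0314 |

At this error rate, the threshold in Theorem 5.4 is $2.25\ln k$ siblings.

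## 7 Previous Work

Dependency leakage, and its correction by adding more of it, are due to Barnes and Dubrawski [1, 2]. The same principle underlies simulation-extrapolation for measurement error [3]. Their estimator targets a learner's expected loss and can be applied to a single held-out cluster. Ours targets the fitted model and needs many clusters. Luo and Barber [4] study the distinction between evaluating an algorithm and evaluating a model.

The closest recent work is by Wei, Li, Godbole and Jia [5]. They insert clean test examples into training at known rates and use them to calibrate memorization predictors, with an empirical evaluation. Our method needs no examples known to be clean and no detector. Randomizing many inclusions within a single run is also the basis of one-run privacy auditing [6].

Signed weights that invert a known noise process appear in the Good–Toulmin estimator [7], in learning with noisy labels [8], and in quantum error cancellation [9]. A logarithmic extrapolation range is known for unseen species [10]. The complex-analytic treatment of binomial thinning, including tangent circles and lower bounds from conformal maps, comes from population recovery [11–13]. The duality in Theorem 3.3 follows [14, 15], and the curve in Lemma 5.2 belongs to the known family of complex geodesics of the $\ell_1$ ball [16].

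What is new here is the cancellation for an arbitrary learner within one run, the use of one curve for both the bias and the variance constraints, and the matching lower bounds against unlimited retraining.

## 8 Conclusion

With many validation clusters, the bias from missed links can be removed in the same run that trains the model. The attainable accuracy is set by the number and sizes of the clusters, and in the worst case retraining improves it very little.

The analysis assumes independent misses at known rates, and it does not cover false links. The learners in our lower bounds are artificial, so particular learners may admit better rates. Whether the logarithmic gaps in Theorems 3.3 and 5.3 can be closed remains open.

## Appendix A: Proofs

We write $q_n=\sum_m\nu_mK_{mn}$ for the law of the linked count, and set $0/0=0$. Constants $C$ and $C_j$ may change from line to line and do not depend on $k$, $m$ or $n$.

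### A.1 Lemma 5.1

Assume $\mathbb EW^2=\mathbb E\|w_n\|^2$ is finite. For one cluster, let $\mathcal S\subseteq\{1,\dots,m\}$ index the siblings that reach training, and let $S$ be the multiset of those records. We have $\mathbb E[W\zeta^b\mid n]=w_n(\zeta)$ and $|\mathcal S|=m-n+b$, so $\mathbb E[W\zeta^{|\mathcal S|}\mid v,x]=B_m(\zeta)$. The mechanism treats indices symmetrically. Hence, for each fixed $\mathcal S_0$ of size $s$,
$$\mathbb E[W\mathbf 1\{\mathcal S=\mathcal S_0\}\mid v,x]=B_{m,s}\Big/\binom ms.\tag{4}$$
It follows that $\bar W=\mathbb E[W\mid v,x,\mathcal S]$ satisfies $\mathbb E[|\bar W|\mathbf 1\{S\ne\emptyset\}]=\mathbb E\sum_{s\ge1}|B_{m,s}|$.

For a fixed bounded function $g$, put $\Gamma_g(S)=\mathbb E[Wg(v)\mid S]$. Let $\mathcal G$ be generated by $S_1,\dots,S_k$ and the learner's seed. Given $\mathcal G$, the predictor is fixed and the clusters remain independent, with cluster $j$ following its conditional law given $S_j$. Thus, even if $g$ depends on the predictor, the variables $W_jg(v_j)$ are conditionally independent with means $\Gamma_g(S_j)$.

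Take $g=\ell(f,\cdot)-\frac12$. Let $\tau=\mathbb P(S=\emptyset)$, and let $\hat\tau$ be the fraction of empty $S_j$. If $\tau=0$, set $\Gamma_g(\emptyset)=0$. Then $\hat e-e_0=E_1+E_2+E_3+E_4$, where
$$E_1=\frac1k\sum_j\big(W_jg(v_j)-\Gamma_g(S_j)\big),\qquad E_2=\frac1k\sum_{j:S_j\ne\emptyset}\Gamma_g(S_j),$$
$$E_3=(\hat\tau-\tau)\Gamma_g(\emptyset),\qquad E_4=\tau\Gamma_g(\emptyset)-\Big(e_0-\frac12\Big).$$
We bound the terms in turn.

- Conditional independence and $|g|\le\frac12$ give $\mathbb EE_1^2\le\mathbb EW^2/(4k)$.
- Since $|\Gamma_g(S)|\le\frac12\mathbb E[|\bar W|\mid S]$, we have $\mathbb E|E_2|\le\frac12\mathbb E\sum_{s\ge1}|B_{m,s}|$.
- Since $\tau\Gamma_g(\emptyset)^2\le\mathbb EW^2/4$ and $\operatorname{Var}\hat\tau\le\tau/k$, we have $\mathbb EE_3^2\le\mathbb EW^2/(4k)$.
- By (4), $E_4=\int(B_{m,0}-1)g(v)\,dP$, so $|E_4|\le\frac12\mathbb E|B_{m,0}-1|$.

Adding the four bounds proves the lemma. ∎

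### A.2 Theorems 3.1 and 4.1

For the design of (1), $B_m=(1-p\zeta+p\zeta)^m=1$. Hence $E_2=E_4=0$ and $\Gamma_g(\emptyset)=(e_0-\frac12)/\tau$. Also,
$$\mathbb E[W^2\mid m]=\big(p+(1-p)\mu^2\big)^m=\lambda^m,\qquad\frac1\tau=\frac1{\mathbb E\mu^{-m}}\le\mathbb E\mu^m.$$
Therefore $\mathbb EE_3^2\le(1-\tau)/(4k\tau)\le(\mathbb E\mu^m-1)/(4k)$. The term $E_3$ is $\mathcal G$-measurable and $\mathbb E[E_1\mid\mathcal G]=0$, so the two are orthogonal. This proves Theorem 3.1.

For Theorem 4.1, take $g=\ell(f,\cdot)-e_0$. By (4), $\Gamma_g(S)=0$ for nonempty $S$, and $\tau\Gamma_g(\emptyset)=\int g\,dP=0$. Thus the variables $X_j=W_j(\ell_j-e_0)$ are independent and centered given $\mathcal G$, with $|X_j|\le|W_j|\le\mu^M$. For $|\eta|\le\mu^{-M}$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\mathbb Ee^{\eta\sum_jX_j}\le\mathbb E\prod_j\big(1+\eta^2\mathbb E[W_j^2\mid S_j]\big)\le e^{k\eta^2\lambda^M}.$$
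Markov's inequality with $|\eta|=\min\{\sqrt{u/(k\lambda^M)},\mu^{-M}\}$ bounds each tail by $e^{-u}$. ∎

### A.3 A reduction for the lower bounds

A *template* is a triple $(X,D,L)$. Here $X$ is a finite multiset of background records, $D$ is a list of $m$ siblings, and $L$ maps multisets to $[0,1]$. Its *view* consists of $L$, the multiset $X\cup D$, and the multiset of linked siblings.

Let $Q_0$ be a law on countably many templates, with size law $\nu$. Let $\Psi$ be a function of the template with $|\Psi|\le1$ and $\mathbb E_0[\Psi\mid m]=0$. Define
$$\delta=\big|\mathbb E_0[\Psi L(X)]\big|,\qquad I=\mathbb E_0\big[\mathbb E_0[\Psi\mid\text{view}]^2\big].$$

**Lemma A.1.** *We have*
$$R_k^\infty(\nu)\ge\frac\delta5\min\{1,(kI)^{-1/2}\},\qquad R_k^\infty(\nu)\ge\delta\big(1-\sqrt{e^{kI}-1}\big).$$
*If $Q_0$ and $\Psi$ are fixed and $I>0$, the unrestricted minimax mean squared error is at least $(1-o(1))\delta^2/(kI)$.*

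*Proof.* For $|\theta|\le1$, let $Q_\theta=(1+\theta\Psi)Q_0$ and $e(\theta)=\mathbb E_\theta L(X)$. We build a random instance.

Draw $U$ independent templates from $Q_0$, and tag the records of template $v$ with $v\in\{1,\dots,U\}$. Let $\mathcal T$ be the union of the $X_v$. The learner's loss on the scored record $v$ is $L_v$ applied to the training records tagged $v$.

The law $P$ first draws $m\sim\nu$. It then chooses a template $v$ of size $m$ with probability $(1+\theta\Psi_v)/Z_m$, where $Z_m$ is the normalizing sum, and outputs $(v,D_v)$. If $Z_m=0$, it outputs a dummy cluster with $m$ siblings and loss $0$. The size law is exactly $\nu$.

Compare this with a second experiment, in which $v_1,\dots,v_k$ are uniformly random distinct tags, their templates are drawn from $Q_\theta$, and all others are drawn from $Q_0$. On the support of the second experiment, the likelihood ratio of the first to the second is
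$$\prod_{j=1}^k\frac{(U-j+1)\nu_{m_j}}{Z_{m_j}}.$$
By the law of large numbers, this tends to $1$ in probability as $U\to\infty$ with $k$ fixed. Hence the total variation distance tends to $0$. In the second experiment, everything an unrestricted procedure sees can be simulated from $k$ independent views, without knowing $\theta$.

The delivered predictor has loss $L_v(X_v)$ at all but the $k$ sampled tags, whose total $P$-mass tends to $0$. Thus $e_0\to e(\theta)$ in probability, uniformly over the procedure's choices. The same holds for the predictor trained on $\mathcal T$. Estimates may be clipped to $[0,1]$, so every Bayes risk for estimating $e(\theta)$ from $k$ views is a lower bound for our problem.

The $\chi^2$ divergence of the views under $\theta$ from the views under $0$ is $(1+\theta^2I)^k-1$. The two-point bound at $\pm\theta$, for $0<\theta\le1$, therefore gives
$$R_k^\infty(\nu)\ge\theta\delta\big(1-\sqrt{e^{k\theta^2I}-1}\big).$$
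The first two claims follow from $\theta=\frac12\min\{1,(kI)^{-1/2}\}$ and $\theta=1$.

The Fisher information of one view is at most $I/(1-|\theta|)$. The van Trees inequality [17], with the squared-cosine prior on $[-\eta,\eta]$, bounds the Bayes mean squared error below by
$$\frac{\delta^2}{kI/(1-\eta)+\pi^2/\eta^2}.$$
Let $k\to\infty$ and then $\eta\to0$. ∎

**Lemma A.2.** *Let $\Delta(z)=\sum_m\Delta_mz^m$ have real coefficients with $|\Delta_m|\le\nu_m$. Define $d_n$ by $\sum_nd_nu^n=\Delta(p+(1-p)u)$. Then the bounds of Lemma A.1 hold with*
$$\delta=\tfrac12|\Delta(-1)|,\qquad I=\sum_nd_n^2/q_n.$$

*Proof.* Fix an even integer $J$. Draw $m\sim\nu$ and an independent fair bit $\sigma$.

If $m\le J$, let all records be copies of one record, with $J+\sigma-m$ copies in $X$. Let $L$ be $1$ if the number of copies is even and $0$ otherwise, and set $\Psi=(-1)^\sigma\Delta_m/\nu_m$. If $m>J$, use the trivial template with $X=\emptyset$, $L\equiv0$ and $\Psi=0$.

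For $m\le J$, we have $L(X)=\frac12(1+(-1)^{\sigma+m})$, and the view is equivalent to $(\sigma,n)$. This gives the stated $\delta$ and $I$ with every sum over $m$ cut off at $J$. Let $J\to\infty$. The terms of $I$ are bounded by $q_n$, so dominated convergence applies. ∎

### A.4 Theorem 3.2

The upper bound follows from Theorem 3.1 or from the constant estimate $1/2$.

For the lower bounds, fix $\epsilon\in(0,1)$ and take
$$\Delta(z)=\epsilon\lambda^{-M}(2\rho-\mu z)^M,\qquad\nu_m=|\Delta_m|+(1-\epsilon)\mathbf 1\{m=M\}.$$
Since $2\rho+\mu=\lambda$, this $\nu$ is a probability law and $\Delta(-1)=\epsilon$. Since $2\rho-\mu p=p$, we have $d_n=\epsilon\lambda^{-M}(-\mu)^nK_{Mn}$. Together with $q_n\ge(1-\epsilon)K_{Mn}$, this gives
$$\delta=\frac\epsilon2,\qquad I\le\frac{\epsilon^2\lambda^{-M}}{1-\epsilon}.$$
Apply Lemma A.2 with $\epsilon=1/2$ for the first claim, and with $\epsilon\to0$ for the second. ∎

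For the remark on shape constraints, take the even $J\in\{M,M+1\}$. Replace the parity loss at count $t\le J+1$ by
$$L_\pm(t)=\frac{(J+2-t)^2\pm\frac12(-1)^t}{(J+3)^2},$$
extended as a constant beyond $J+1$. Both functions are convex, nonincreasing and $[0,1]$-valued, and $I$ is unchanged. Their difference is $(-1)^t/(J+3)^2$ for $t\le J+1$. Hence one of them retains at least a fraction $(J+3)^{-2}$ of $\delta$.

### A.5 Theorem 3.3

We need a richer family of templates.

**Lemma A.3.** *Let $(h_{m,i})_{0\le i\le m}$ satisfy $\sum_i|h_{m,i}|\le1$ for each $m$. For $i\le n$, put $d_{n,i}=\sum_{m\ge n}\nu_mK_{mn}h_{m,i}$. If $\sum_n\sum_{i\le n}d_{n,i}^2/q_n\le1/k$, then*
$$R_k^\infty(\nu)\ge\frac1{10}\Big|\sum_m\nu_mh_{m,m}\Big|.$$

*Proof.* Use $J$ distinct records, denoted $[J]$. Draw $m\sim\nu$, and use the trivial template if $m>J$. Otherwise draw independent fair signs $y_0,\dots,y_m$ and a uniform $m$-subset $D\subseteq[J]$. Set $X=[J]\setminus D$ and
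$$L([J]\setminus O)=\tfrac12(1+y_{|O|})\quad\text{for all }O\subseteq D.$$
On all other subsets of $[J]$, let $L$ take independent fair values in $\{0,1\}$. On other multisets, let it be $0$. Put $\Psi=\sum_ih_{m,i}y_i$. Then $\delta\to\frac12|\sum_m\nu_mh_{m,m}|$ as $J\to\infty$.

Condition on $m$, the signs, and the linked set $F$ of size $n$. The values at $O\subseteq F$ reveal exactly $y_0,\dots,y_n$. Given $D$, the remaining values have a density $\Lambda_D$ with respect to independent fair bits. This density has mean $1$ and is at most $2^{2^m}$.

For two independent choices $D,D'\supseteq F$, we have $D\cap D'=F$ with probability tending to $1$. In that case $\Lambda_D$ and $\Lambda_{D'}$ depend on disjoint sets of bits. Hence the average of $\Lambda_D$ over $D$ has variance tending to $0$.

Under each $Q_\theta$, the view is therefore within total variation $o(1)$ of $(n,y_0,\dots,y_n)$ together with randomness that does not depend on $\theta$. The function $d^2/q$ is Lipschitz on $\{|d|\le q\}$, so $I$ converges to its value for this reduced observation. Since
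$$\mathbb E_0[\Psi\mid n,y_0,\dots,y_n]=\sum_{i\le n}y_id_{n,i}/q_n$$
in the limit, that value is $\sum_n\sum_{i\le n}d_{n,i}^2/q_n\le1/k$. Apply Lemma A.1. ∎

*Proof of Theorem 3.3.* Let $M=\lceil p^{-1}\ln k\rceil$. Consider designs with finitely many nonzero coefficients, all of the form $w_{n,n-i}$ with $i<M$. For these, $B_{m,m-i}=\sum_{n\ge i}K_{mn}w_{n,n-i}$. Lemma 5.1 gives $R_k^1(\nu)\le V+\mathbb P(m\ge M)$, where
$$V=\inf_w\Bigg\{\sum_m\nu_m\sum_{i\le m,\ i<M}\big|\mathbf 1\{i=m\}-B_{m,m-i}\big|+\Big(\frac1k\sum_nq_n\|w_n\|^2\Big)^{1/2}\Bigg\}.$$

Write each absolute value as a maximum over $h_{m,i}\in[-1,1]$, and set $h_{m,i}=0$ for $i\ge M$. With $d_{n,i}$ as in Lemma A.3, the objective becomes
$$\sum_{m<M}\nu_mh_{m,m}-\sum_{n,i}d_{n,i}w_{n,n-i}+\Big(\frac1k\sum_nq_n\|w_n\|^2\Big)^{1/2}.$$
It is convex and $\ell_1$-continuous in $w$. It is affine and continuous in $h$, which ranges over a compact product of intervals. By Sion's minimax theorem [18], we may exchange the infimum and the maximum.

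At a maximizing $h$, the infimum over $w$ is finite. By homogeneity, the last two terms then have nonnegative sum for every $w$. Thus $V=\sum_{m<M}\nu_mh_{m,m}$. For finitely many $n$, choose $w_{n,n-i}=d_{n,i}/q_n$ at one index $i$ maximizing $|d_{n,i}|$, and zero elsewhere. This shows that
$$\sum_n\max_id_{n,i}^2/q_n\le1/k.$$
Lemma A.3 applies to $h/M$ and gives $V\le10M\,R_k^\infty(\nu)$.

Finally, apply Lemma A.3 with $h_{m,i}=\mathbf 1\{i=m\ge M\}$. The only nonzero terms are $d_{n,n}=\nu_n(1-p)^n\le q_n$ for $n\ge M$. Hence $\sum d_{n,i}^2/q_n\le(1-p)^M\le1/k$, and $\mathbb P(m\ge M)\le10R_k^\infty(\nu)$. Adding the two bounds proves the theorem. ∎

### A.6 Lemma 5.2

The values at $-1$ are immediate. Since $0<\kappa\le(1+a)^{-2}$, the number
$$t(z)=\kappa(1+a^2+2\operatorname{Re}z)$$
lies in $[0,1]$ whenever $|z|\le a$.

On $|z|=a$ we have $a^2/z=\bar z$. Hence $\beta=tz$ and $\alpha=(t-1)z$, and their moduli sum to $a$.

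The circle $|z-p|=r$ lies in $|z|\le a$, because $r\le a-p$. Expanding the definition of $\kappa$ gives $\kappa(1+p)(p+a^2)-p=\kappa r^2$. With $u=z-p$ and $r^2=u\bar u$,
$$\beta-p=\kappa\big(u^2+(1+a^2+2p)u+r^2\big)=tu.$$
Thus $\alpha=(t-1)u$, and $|\alpha|+|\beta-p|=r$. ∎

### A.7 Theorem 5.3

The points $z_0$ and $a^2/z_0$ are inverse with respect to $|z|=a$. The equation for $z_0$ gives $(z_0-p)(a^2/z_0-p)=r^2$, so they are also inverse with respect to $|z-p|=r$. Hence $\phi$ maps these circles to the circles of radii $1$ and $r_0$ about $0$. The condition $a<\lambda$ is equivalent to $r<1+p$, so $r_0<r_1<1$.

Let $N=\lceil\ln k/(2\ln(1/r_0))\rceil$. Then $r_0^N\asymp k^{-1/2}$ and $r_1^N\asymp k^{-\omega/2}$.

**Upper bound.** Expand $B_m^z=\sum_{i\ge0}H_{m,i}\phi(z)^i$, where the coefficients are polynomials in $\zeta$. Lemma 5.2 and Cauchy's estimate on $|\phi|=1$ give $\|H_{m,i}\|\le a^m$. Cauchy's formula on $|\phi|=r_0$ gives
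$$\sum_{i<N}H_{m,i}\phi(-1)^i=\int B_m^z\,d\xi(z)$$
for a measure $\xi$ that does not depend on $m$, with $\|\xi\|\le\sum_{i<N}(r_1/r_0)^i$. The full series at $z=-1$ equals $1$, and the omitted terms have norm at most $a^mr_1^N/(1-r_1)$. By (3), the error is at most
$$Cr_1^N\big(1+r_0^{-N}k^{-1/2}\big)\le Ck^{-\omega/2}.$$

**Lower bound.** Take $\Delta=\eta\phi^N/N$ for a small constant $\eta>0$. On $|z|=a$ we have $|(z\Delta)'|\le C\eta$. Parseval's identity and Cauchy–Schwarz then give $\sum_m|\Delta_m|a^m\le C\eta$. Set
$$\nu_m=|\Delta_m|+\eta a^{-m}(m+1)^{-2},$$
and add the remaining mass at $m=0$. For small $\eta$, this is a law in $\mathcal N_{a,A}$.

The weights $\binom mn(p/a)^{m-n}$, for $m\ge n$, sum to $(1-p/a)^{-n-1}$. After normalization, they give $m+1$ the mean $(n+1)/(1-p/a)$. Jensen's inequality therefore yields
$$q_n\ge C^{-1}\Big(\frac{1-p}{a-p}\Big)^n(n+1)^{-2}.\tag{5}$$

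Let $d(u)=\Delta(p+(1-p)u)$. The circle $|u|^2=(a-p)/(1-p)$ corresponds to $|\phi|=r_0$, so $|(ud(u))'|\le Cr_0^N$ there. By (5) and Parseval's identity,
$$I\le C\sum_n(n+1)^2d_n^2\Big(\frac{a-p}{1-p}\Big)^n\le Cr_0^{2N}\le C/k.$$
Lemma A.2, with $\delta=\eta r_1^N/(2N)$, completes the proof. ∎

### A.8 Theorem 5.4

We use $a=1$ and the coordinate $u=(1+z)/(1-z)$. The unit disc becomes $\operatorname{Re}u>0$, the inner circle becomes $\operatorname{Re}u=\rho$, and $z=-1$ becomes $u=0$. Note that $\mathbb P(m>x)\sim(c/\gamma)x^{-\gamma}$. Fix a small $\epsilon>0$.

**Upper bound.** In this coordinate, $B_m^z$ equals
$$H_m(u)=\Big(\frac{1+u^2\zeta}{(1+u)^2}\Big)^m,\qquad\|H_m(u)\|=\Big(\frac{1+|u|^2}{1+|u|^2+2\operatorname{Re}u}\Big)^m.$$
The norm is at most $1$ for $\operatorname{Re}u\ge0$, and at most $2$ for $\operatorname{Re}u\ge-1/(4m+4)$. Cauchy's estimates give $\|H_m^{(j)}(iy)\|\le C_j(m+1)^j$ for real $y$.

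Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1+\epsilon,1-\epsilon]$. Let
$$G(u)=\frac1{2\pi}\int\chi(t)e^{tu}\,dt.$$
Integration by parts gives $|G(u)|\le Ce^{\operatorname{Re}u}/(1+|u|^2)$ for $\operatorname{Re}u\ge0$. The function $G(iy)$ is Schwartz, and $\int G(iy)e^{-ixy}dy=\chi(x)$. In particular, it has integral $1$ and all its higher moments vanish.

Put $T=(1-\epsilon)\ln k/(2\rho)$, and let $\xi$ be the measure $TG(Tu)\,dy$ on the line $u=\rho+iy$. Then $\|\xi\|\le Ce^{\rho T}$, so the second term of (3) is $O(k^{-\epsilon/2})$. Shifting the contour to the imaginary axis gives
$$\tilde B_m:=\int H_m\,d\xi=\int G(iy)H_m(iy/T)\,dy.$$
Since $H_m(0)=1$, Taylor's theorem and the vanishing moments imply, for every $j\ge1$,
$$\|\tilde B_m-1\|\le C_j\min\big\{1,((m+1)/T)^j\big\}.\tag{6}$$
By bounded convergence, the design is consistent for every size law.

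If $m/T\to x$, then $H_m(iy/T)\to e^{-2ixy}$ in norm for each $y$, and hence $\tilde B_m\to\chi(2x)$. Take $m=\lfloor xT\rfloor$ and $j\ge1+\gamma$ in (6). Then $T^{1+\gamma}\nu_m\|\tilde B_m-1\|\le C\min\{1,x^{-1-\gamma}\}$. Dominated convergence gives
$$T^\gamma\,\mathbb E\|\tilde B_m-1\|\to\int_0^\infty\big(1-\chi(2x)\big)cx^{-1-\gamma}dx\le\frac c\gamma\Big(\frac{1-\epsilon}2\Big)^{-\gamma}.$$
By (3),
$$R_k^1(\nu)\le\frac{c+o(1)}{2\gamma}\Big(\frac{(1-\epsilon)^2\ln k}{4\rho}\Big)^{-\gamma}.$$

**Lower bound.** Now put $T=(1+\epsilon)\ln k/(2\rho)$. Choose a smooth $\psi\ge0$, compactly supported in $(1,\infty)$, such that
$$2\psi(2x)\le(1-\epsilon)cx^{-1-\gamma},\qquad\int\psi\ge(1-2\epsilon)\frac c\gamma2^\gamma.$$
Define
$$\Phi(u)=\int\psi(t)e^{-tu}dt,\qquad\Delta(z)=T^{-\gamma}\,\Phi\Big(T\frac{1+z}{1-z}\Big).$$
The function $\Delta$ has real coefficients and is continuous on the closed unit disc, with $\Delta(1)=0$ and $\Delta(-1)=T^{-\gamma}\int\psi$.

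We first check that $|\Delta_m|\le\nu_m$. Let $t_T(y)=T\tan(y/2T)$. Set $\Phi_T(y)=\Phi(it_T(y))$ for $|y|<\pi T$, and $\Phi_T(y)=0$ otherwise. Substituting $z=-e^{-iy/T}$ in Cauchy's formula gives
$$T^{1+\gamma}(-1)^m\Delta_m=\frac1{2\pi}\int e^{iym/T}\Phi_T(y)\,dy.$$

Because $t_T'=\frac12(1+t_T^2/T^2)$, every derivative of $t_T$ is a polynomial in $t_T$ whose coefficients are bounded for $T\ge1$. Also $|t_T(y)|\ge|y|/2$, and $\Phi(i\,\cdot)$ is Schwartz. Thus $\Phi_T$ is smooth, and its $j$th derivative is bounded by $C_j/(1+y^2)$. Each derivative converges pointwise, and hence in $L^1$, to that of $\Phi(iy/2)$. Taking Fourier transforms, for every $j$,
$$\sup_m\,(1+m/T)^j\big|T^{1+\gamma}(-1)^m\Delta_m-2\psi(2m/T)\big|\to0.\tag{7}$$
With $j\ge1+\gamma$, this gives, uniformly in $m$,
$$|\Delta_m|\le(1-\epsilon)cm^{-1-\gamma}\mathbf 1\{m>T/2\}+o(1)(T+m)^{-1-\gamma}.$$
Our assumptions imply $\nu_m\ge C^{-1}(m+1)^{-1-\gamma}$. Hence $|\Delta_m|\le\nu_m$ for all $m$ once $k$ is large.

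We next show that $kI\to0$. On $|z-p|\le1-p$ we have $|\Delta(z)|\le Ce^{-\rho T}$. Parseval's identity gives $\sum_nd_n^2\le Ck^{-1-\epsilon}$. The Jensen argument for (5), with $a=1$, gives $q_n\ge C^{-1}(n+1)^{-1-\gamma}$. Split the sum for $I$ at $N=k^{\epsilon/(2+2\gamma)}$. The first part satisfies
$$\sum_{n\le N}d_n^2/q_n\le Ck^{-1-\epsilon/2}.$$
For the second part, use $|d_n|\le q_n$, the fact that $K_{mn}=0$ for $m<n$, and (7):
$$\sum_{n>N}d_n^2/q_n\le\sum_{m>N}|\Delta_m|\le C_j(T/N)^{j-1}.$$
This is $o(1/k)$ for large $j$. Lemma A.2 now gives
$$R_k^\infty(\nu)\ge(1-o(1))\frac{\Delta(-1)}2\ge(1-2\epsilon-o(1))\frac c{2\gamma}\Big(\frac{(1+\epsilon)\ln k}{4\rho}\Big)^{-\gamma}.$$
Letting $\epsilon\to0$ in both bounds proves the theorem. ∎
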